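\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}
\newcommand{\ph}{\varphi}

\begin{document}

\title{Limits of Value and Policy Iteration in Optimal Control with Unstable Cost-Free Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic infinite horizon control problems with nonnegative costs and arbitrary state and control spaces. Bertsekas proved uniqueness for Bellman's equation, and convergence results for value and policy iteration, when the destination can be reached at nearly optimal cost. We replace the destination by a set that carries an expanding cost-free motion, so that his theorem becomes the case of a one-point set. We describe all nonnegative solutions of Bellman's equation that vanish at the destination, and we determine the limit of policy iteration from its initial policy. Under a uniform controllability condition, we give a necessary and sufficient condition for value iteration to converge from an arbitrary initial function, and we identify the limit. Once the set has a second point, value iteration has cycles of every period, and a single run can accumulate at every solution.
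\end{abstract}

\section{Introduction}

Our subject is the deterministic system
\begin{equation}\label{sys}
x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\ldots,
\end{equation}
with an arbitrary state space $X$, nonempty control sets $U(x)$, and a stage cost $g(x,u)\in[0,\infty]$. A \emph{path} is a finite or infinite sequence $x_0,u_0,x_1,\ldots$ that obeys \eqref{sys}. Its cost is the sum of the terms $g_t=g(x_t,u_t)$. A \emph{trajectory} is an infinite path of finite cost. The optimal cost $J^*(x)$ is the infimum of the costs of trajectories from $x$, and $d_k(x,y)$ is the infimum of the costs of $k$-stage paths from $x$ to $y$, with $\inf\emptyset=\infty$. For a stationary policy $\mu$, the cost of the infinite path that $\mu$ generates from $x$ is $J_\mu(x)$.

There is a destination $o\in X$, where some control holds the state at no cost. We work in the class
\[
\J=\{J:X\to[0,\infty]\mid J(o)=0\}.
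\]
A cost-free absorbing stopping set, as in \cite{B17}, is brought to this form by merging its states. We allow other controls at $o$; on $\J$ they have no effect on the mapping
\[
(TJ)(x)=\inf_{u\in U(x)}\{g(x,u)+J(f(x,u))\}.
\]
By a \emph{solution} we always mean a function $J\in\J$ that satisfies Bellman's equation $J=TJ$. Value iteration (VI) starts from $J_0\in\J$ and produces
\begin{equation}\label{vi}
J_k(x)=(T^kJ_0)(x)=\inf_{y\in X}\{d_k(x,y)+J_0(y)\}.
\end{equation}
Policy iteration (PI) starts from a policy $\mu^0$ with $J_{\mu^0}\in\J$ and selects
\begin{equation}\label{pi}
\mu^{k+1}(x)\in\arg\min_{u\in U(x)}\{g(x,u)+J_{\mu^k}(f(x,u))\}.
\end{equation}
Statements about PI presuppose that these minima are attained. Limits of functions on $X$ are pointwise limits in $[0,\infty]$.

Let $J^+(x)=\inf_k d_k(x,o)$ be the optimal cost of reaching $o$ in finite time. The central hypothesis of Bertsekas \cite{B17} is $J^+=J^*$. Under it, he shows that $J^*$ is the only solution, that PI converges to $J^*$, and that VI converges to $J^*$ from above, or from any $J_0\in\J$ under a compactness condition. The hypothesis fails when the system has an unstable motion that the cost does not penalize. Our aim is to determine the solutions and the behavior of both algorithms under an assumption that admits such motions.

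The assumption involves a set $Z\subset X$ containing $o$, a complete metric $\rho$ on $Z$, a map $\s:Z\to Z$ that describes the cost-free motion, and a projection $q:X\to Z$ with $q(z)=z$ on $Z$. We call a path $x_j,\ldots,x_{j+N}$ \emph{$(\e,\delta)$-joinable} if every $z\in Z$ with $\rho(z,q(x_j))\le\delta$ satisfies
\begin{equation}\label{join}
d_N(x_j,\s^Nz)\le\e\qquad\text{and, unless $z=o$,}\qquad d_N(z,x_{j+N})\le\e.
\end{equation}
Thus one can switch cheaply between the path and nearby cost-free motions.

\begin{assumption}\label{A1}
The following three conditions hold.
\begin{itemize}
\item[(a)] The map $\s$ is a homeomorphism of $Z$ with $\s o=o$, and there is $\lambda>1$ such that $\rho(\s z,\s z')\ge\lambda\rho(z,z')$ for all $z,z'\in Z$. From each $z\in Z$ some control leads to $\s z$ at zero cost.
\item[(b)] There is a nondecreasing $\alpha:[0,\infty)\to[0,\infty)$, with $\alpha(s)\to0$ as $s\downarrow0$, such that
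\[
\rho\big(q(f(x,u)),\s q(x)\big)\le\alpha(g(x,u))\qquad\text{whenever }g(x,u)<\infty.
\]
\item[(c)] For every trajectory and every $\e>0$ there is $\delta>0$ such that, for each sufficiently large $j$, some segment $x_j,\ldots,x_{j+N}$ is $(\e,\delta)$-joinable.
\end{itemize}
\end{assumption}

When $Z=\{o\}$, conditions (a) and (b) hold automatically, and (c) says that $J^+(x_j)\to0$ along every trajectory. This is equivalent to $J^+=J^*$. Indeed, $J^*(x_j)\to0$ along every trajectory, while $J^+(x_0)\le\sum_{t<j}g_t+J^+(x_j)$. So every problem that satisfies Assumption 1 of \cite{B17} satisfies ours, with a one-point set $Z$.

To treat VI from arbitrary initial functions we use a uniform version of condition (c).

\begin{assumption}\label{A2}
Closed balls of $Z$ are compact. For every $x\in X$, $M>0$, and $\e>0$ there are $\delta>0$ and $N$ with the following property. Every $N$-stage path of cost at most $\delta$, whose first state is reached from $Z\cup\{x\}$ by a path of cost at most $M$, is $(\e,\delta)$-joinable.
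\end{assumption}

Neither assumption requires continuity of $f$ or $g$, convexity, or compactness of the control sets. Section IV verifies both for a class of nonlinear systems, and for constrained linear systems with nonquadratic costs.

For any $\chi:Z\to[0,\infty]$ define
\begin{equation}\label{V}
V_\chi(x)=\inf_{k\ge0,\ z\in Z}\{d_k(x,\s^kz)+\chi(z)\}.
\end{equation}
Let $\Phi$ be the set of lower semicontinuous (lsc) functions $\ph:Z\to[0,\infty]$ with $\ph(o)=0$ and $\ph\circ\s=\ph$. For $\ph\in\Phi$, $V_\ph$ is the optimal cost of steering to $Z$ and paying the terminal cost $\ph$. For $S\subset Z$, let $\iota_S$ be $0$ on $S$ and $\infty$ elsewhere, and write $V_S$ for $V_{\iota_S}$. We can now state the main results.

\begin{proposition}[Solutions of Bellman's Equation]\label{P1}
Under Assumption \ref{A1}, the map $\ph\mapsto V_\ph$ is an order-preserving bijection from $\Phi$ onto the set of solutions. The function that corresponds to a solution $J$ is
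\begin{equation}\label{inverse}
\ph(z)=\lim_{k\to\infty}J(\s^kz),\qquad z\in Z.
\end{equation}
The functions $\ph\equiv0$ and $\ph=\iota_{\{o\}}$ give $J^*$ and $J^+$, respectively.
\end{proposition}

Functions $\psi_k$ on $Z$ are said to \emph{epi-converge} to $\chi$ if, for each $z$, we have $\liminf_k\psi_k(z_k)\ge\chi(z)$ for all sequences $z_k\to z$, and $\psi_k(z_k)\to\chi(z)$ for at least one of them.

\begin{proposition}[Convergence of VI]\label{P2}
Suppose that Assumption \ref{A1} holds, and let $J_0\in\J$ be arbitrary.
\begin{itemize}
\item[(a)] The function $\bar\ph(z)=\inf\{\limsup_kJ_0(\s^kz_k)\mid z_k\in Z,\ z_k\to z\}$ belongs to $\Phi$, and $\limsup_kJ_k\le V_{\bar\ph}$. Consequently $J_k\to V_{\bar\ph}$ if $J_0\ge V_{\bar\ph}$, and also if $\bar\ph\equiv0$ and $T^k0\to J^*$.
\item[(b)] Suppose that Assumption \ref{A2} holds as well, and put
\begin{equation}\label{psi}
\psi(z)=\inf\{d_m(\s^{-m}z,y)+J_0(y)\mid m\ge0,\ q(y)=z\},\qquad z\in Z.
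\end{equation}
Then $\{J_k\}$ converges if and only if $\{\psi\circ\s^k\}$ epi-converges. In that case the epi-limit $\ph$ belongs to $\Phi$, and $J_k\to V_\ph$. More generally, if $\psi\circ\s^k$ epi-converges to $\chi$ along a subsequence, then $J_k\to V_\chi$ along that subsequence.
\end{itemize}
\end{proposition}

Part (b) gives the exact domain of attraction of each solution. The function $\psi$ is just the restriction of $J_0$ to $Z$ whenever $J_0\ge J_0\circ q$, and in particular whenever $Z=X$. Assumption \ref{A2} cannot be omitted from (b). In Example 2 of \cite{B17}, Assumption \ref{A1} holds with $Z=\{o\}$, yet $T^k0$ does not tend to $J^*$.

We will see that along each trajectory the limit $\theta=\lim_k\s^{-k}q(x_k)$ exists. We call it the \emph{phase} of the trajectory; it identifies the cost-free motion that $q(x_k)$ approaches. For a stationary policy $\mu$, let $S(\mu)$ be the smallest closed set $S\subset Z$ with $\s S=S$ that contains $o$ and the phases of all trajectories generated by $\mu$.

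\begin{proposition}[Convergence of PI]\label{P3}
Suppose that Assumption \ref{A1} holds, and let $\{\mu^k\}$ be generated by PI.
\begin{itemize}
\item[(a)] We have $J_{\mu^k}\downarrow V_S$, where $S$ is the closure of $\bigcup_kS(\mu^k)$.
\item[(b)] Suppose that $\mu^{k+1}(x)=\mu^k(x)$ wherever the minimum in \eqref{pi} is $\infty$, which is no restriction if $J_{\mu^0}$ is real-valued. Then $S(\mu^k)=S(\mu^0)$ for every $k$. Hence $J_{\mu^k}\downarrow V_{S(\mu^0)}$, and the limit is $J^*$ if and only if $S(\mu^0)=Z$.
\end{itemize}
\end{proposition}

Thus PI conserves the set $S(\mu^0)$, and computes the optimal cost of reaching it.

For $Z=\{o\}$ the set $\Phi$ has one element, and Props.\ \ref{P1}, \ref{P2}(a), and \ref{P3}(a) yield Props.\ 1--3 of \cite{B17}. [The compactness condition in Prop.\ 2(b) of \cite{B17} implies $T^k0\to J^*$, by Prop.\ 4(d) there.] In every other case the behavior is very different.

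\begin{proposition}[Failure of Convergence of VI]\label{P4}
Suppose that Assumption \ref{A1} holds with $Z\ne\{o\}$.
\begin{itemize}
\item[(a)] There are uncountably many solutions, and for each integer $p\ge1$ there is a VI sequence of least period $p$ that lies between $J^*$ and $J^+$.
\item[(b)] If Assumption \ref{A2} also holds, there is $J_0\in\J$ such that every solution is the limit of a subsequence of $\{T^kJ_0\}$.
\end{itemize}
\end{proposition}

\begin{example}[Dependence on the Starting Point]\label{E1}
Take $x_{k+1}=2x_k+u_k$ on $\R$, with $g(x,u)=u^2$. Here $J^*\equiv0$ and $J^+(x)=3x^2$; compare Example 4 of \cite{B17}. Both assumptions hold with $Z=\R$ and $\s z=2z$, by Example \ref{E3} below. Since $d_k(x,2^kz)=3(x-z)^2/(1-4^{-k})$ for $k\ge1$, we have $V_\chi(x)=\inf_z\{3(x-z)^2+\chi(z)\}$.

By Prop.\ \ref{P2}(b), VI converges to $\min\{3x^2,1\}$ from $J_0(x)=\min\{x^2,1\}$. It converges to $J^*$ from $J_0(x)=x^2\sin^2x$, because the zeros of $J_0(2^kz)$ become dense. It does not converge from $J_0(x)=x^2\sin^2(\frac\pi2\log_2|x|)$, with $J_0(0)=0$, because the even and odd terms of $J_0(2^kz)$ have different epi-limits.

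By Prop.\ \ref{P3}, PI converges to $J^+$ from every policy that drives all states to $0$ at finite cost. From $\mu^0(x)=-2\max\{x,0\}$ it converges to $3\max\{x,0\}^2$. From a policy that moves $x$ to an integer nearest to $2x$ it converges to $J^*$, since $S(\mu^0)$ then contains the dyadic rationals.
\end{example}

To our knowledge, the criterion for VI and the conservation law for PI are new, as is the explicit form of Prop.\ \ref{P1} for nonlinear systems. Section II compares them with earlier work, and Section III contains the proofs. Section IV gives checkable conditions for the assumptions and treats optimistic PI.

\section{Background}

The theory of nonnegative cost problems goes back to Strauch \cite{S66}; a classical fact is that $J^*$ is the least nonnegative solution of Bellman's equation. Yu and Bertsekas \cite{YB15} proved that VI converges to $J^*$ from any function between $J^*$ and a multiple of $J^*$, and Yu \cite{Y15} extended this to a larger class of total cost models. Recent work on abstract dynamic programming \cite{PSY26} relates optimality properties to uniqueness for Bellman's equation. These results concern the solution $J^*$.

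The closest predecessor of this paper is Bertsekas' sequel \cite{B18a} to \cite{B17}. It shows that $J^+$ is the largest solution, so that $J^+=J^*$ is equivalent to uniqueness. It also obtains intermediate solutions by optimizing over classes of stable policies. Each of these attracts VI from a set of functions above it, and is the target of a perturbed form of PI. The problem of describing all solutions is raised in \cite[Section IV]{B18b}. For the problems treated here, we add a complete list of solutions, a criterion for VI that is necessary as well as sufficient and does not require approach from above, and the limit of unmodified PI.

In min-plus theory, Akian, Gaubert, and Walsh \cite{AGW09} represent the solutions of a general deterministic Bellman equation on an abstract Martin boundary. Contreras \cite{C01} has a related result in weak KAM theory. The representation in \cite{AGW09} applies to our problem, and Lemma \ref{L1} below is an elementary form of the idea behind it. That boundary has to be identified for each problem, and the representing function need not be unique. Prop.\ \ref{P1} gives a one-to-one parametrization that depends only on $Z$ and $\s$. A representation of solutions also leaves open which of them, if any, an algorithm will find, and this is the subject of Props.\ \ref{P2}--\ref{P4}.

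For linear-quadratic problems, the classification of quadratic solutions by invariant subspaces originates with Willems \cite{W71}, and the convergence of PI from a stabilizing linear policy with Kleinman \cite{K68}. Nonquadratic solutions of one such problem are computed in \cite{AGW06}. The effect of multiple solutions on learning methods is discussed in \cite{YMA25}. Failure of convergence of the continuous-time analog of VI is known for time-periodic Lagrangians \cite{FM00}.

Several of our devices are borrowed. The phase is constructed by the shadowing argument for expanding maps \cite{KH95}. The search for a cheap stretch of a long path in Lemma \ref{L4} is a turnpike argument; see, for example, \cite{G13}. The construction in Prop.\ \ref{P4}(b) follows that of Birkhoff's universal function \cite{Bi29}. For the heat equation and other evolution equations, V\'azquez and Zuazua \cite{VZ02} related long-time behavior to dilations of the initial data, in the same spirit as Prop.\ \ref{P2}(b).

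Our proofs use the following standard facts; see \cite[Chs.\ 6 and 8]{DM93} and \cite[Ch.\ 5]{Be93}.

\begin{proposition}\label{P5}
Let $Z$ be a metric space and let $\psi_k:Z\to[0,\infty]$.
\begin{itemize}
\item[(a)] The function $z\mapsto\inf\{\limsup_k\psi_k(z_k)\mid z_k\to z\}$ is lsc, and it equals the epi-limit when the latter exists. Epi-convergence passes to subsequences, and is unaffected if each $\psi_k$ is replaced by its lsc hull.
\item[(b)] If closed balls of $Z$ are compact, the lsc functions $Z\to[0,\infty]$ form a compact metrizable space in which convergence is epi-convergence.
\end{itemize}
\end{proposition}

\section{Proofs of the Main Results}

Assumption \ref{A1} is in force throughout this section. We write $\Omega_x$ for the set of trajectories from $x$, and $c(\omega)$ for the cost of a trajectory $\omega$. We also put $\beta=\alpha/(\lambda-1)$.

\begin{lemma}\label{L1}
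If $J$ is a solution, then $\ell_J(\omega)=\lim_kJ(x_k)$ exists in $[0,\infty]$ along each trajectory $\omega$, and
\[
J(x)=\inf_{\omega\in\Omega_x}\{c(\omega)+\ell_J(\omega)\}.
\]
\end{lemma}

\begin{proof}
Since $J=TJ$, the sequence $J(x_k)+\sum_{t<k}g_t$ is nondecreasing. As $c(\omega)<\infty$, the limit exists and $J(x_0)\le c(\omega)+\ell_J(\omega)$. For the other inequality, let $J(x_0)<\infty$ and $\e>0$. Choose controls successively with $g_k+J(x_{k+1})\le J(x_k)+\e2^{-k-1}$. Summation shows that the resulting path is a trajectory with $c(\omega)+\ell_J(\omega)\le J(x_0)+\e$.
\end{proof}

We define the phase of a $k$-stage path as $\s^{-k}q(x_k)$.

\begin{lemma}\label{L2}
The phase $\theta(\omega)$ of a trajectory $\omega$ exists. If a path of length $k\le\infty$ has finite cost and phase $\theta$, then for each finite $j\le k$,
\begin{equation}\label{shadow}
\rho(\s^j\theta,q(x_j))\le\sum_{j\le t<k}\lambda^{j-t-1}\alpha(g_t)\le\beta\Big(\sum_{j\le t<k}g_t\Big).
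\end{equation}
\end{lemma}

\begin{proof}
Put $z_t=\s^{-t}q(x_t)$. The map $\s^{-1}$ is a contraction of modulus $1/\lambda$, so Assumption \ref{A1}(b) gives
\[
\rho(\s^jz_{t+1},\s^jz_t)\le\lambda^{j-t-1}\alpha(g_t),\qquad t\ge j.
\]
With $j=0$ this shows that $\{z_t\}$ is a Cauchy sequence when $k=\infty$. Summation over $t$ gives \eqref{shadow}, because $\s^j$ is continuous and $\s^jz_j=q(x_j)$.
\end{proof}

The cost-free orbit $z,\s z,\s^2z,\ldots$ has phase $z$. Deleting the first stage of a trajectory changes its phase from $\theta$ to $\s\theta$.

\begin{lemma}\label{L3}
The following hold.
\begin{itemize}
\item[(a)] Let $\omega$ be a trajectory with phase $\theta$, and let $\e>0$. For each sufficiently large $j$ there are $N$ and a neighborhood $O$ of $\theta$ such that $d_N(x_j,\s^{j+N}z)\le\e$ for all $z\in O$ and, unless $\theta=o$, $d_N(\s^j\theta,x_{j+N})\le\e$. In particular,
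\begin{equation}\label{land}
d_k(x_0,\s^kz)\le c(\omega)+\e,\qquad z\in O,\quad k\ge j+N.
\end{equation}
\item[(b)] For every $\chi:Z\to[0,\infty]$,
\begin{equation}\label{rep}
V_\chi(x)=\inf_{\omega\in\Omega_x}\{c(\omega)+\chi(\theta(\omega))\},\qquad TV_\chi=V_{\chi\circ\s}.
\end{equation}
\item[(c)] If $\chi$ is lsc, then $\lim_{m\to\infty}V_{\chi\circ\s^{-m}}(\s^mz)=\chi(z)$ for all $z\in Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\delta$ from Assumption \ref{A1}(c). By \eqref{shadow}, $\rho(\s^j\theta,q(x_j))\le\delta/2$ for large $j$. Let $O=\{z\mid\rho(\s^jz,\s^j\theta)<\delta/2\}$, and apply \eqref{join} to the points $\s^jz$ with $z\in O$. To obtain \eqref{land}, follow $\omega$ up to $x_j$, switch to $\s^{j+N}z$, and continue along the cost-free orbit.

(b) A finite-cost $k$-stage path from $x$ to $\s^kz$, continued along the orbit, is a trajectory with the same cost and with phase $z$. Hence $V_\chi(x)$ is at least the infimum in \eqref{rep}. The reverse inequality follows from \eqref{land} with $z=\theta$. Splitting each trajectory into its first stage and the remainder, whose phase is $\s\theta$, gives the second formula.

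(c) The choice $k=0$ in \eqref{V} shows that each term is at most $\chi(z)$. Suppose that infinitely many terms are less than a finite number $M$. For each such $m$, \eqref{rep} provides a trajectory $\omega_m$ from $\s^mz$ with $c(\omega_m)+\chi(z_m)<M$, where $z_m=\s^{-m}\theta(\omega_m)$. By \eqref{shadow}, $\rho(z_m,z)\le\lambda^{-m}\beta(M)\to0$. Since $\chi$ is lsc, $\chi(z)\le M$.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{P1}]
Let $\ph\in\Phi$. Then $V_\ph(o)=0$, and $TV_\ph=V_\ph$ by \eqref{rep}. Lemma \ref{L3}(c) shows that $\ph$ is recovered from $V_\ph$ by \eqref{inverse}, so the map is injective. It preserves order by \eqref{V}. The choice $\ph\equiv0$ gives $J^*$ by \eqref{rep}, and $\ph=\iota_{\{o\}}$ gives $J^+$ by \eqref{V}.

To prove surjectivity, let $J$ be a solution. We have $J(z)\le J(\s z)$ on $Z$. Hence \eqref{inverse} defines a function $\ph$ with $\ph\circ\s=\ph$, $\ph(o)=0$, and $J\le\ph$ on $Z$. Let $\ph_*$ be its lsc hull, so that $\ph_*(z)$ is the supremum of $\inf_O\ph$ over the neighborhoods $O$ of $z$.

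Consider a trajectory $\omega$ with phase $\theta$, and let $\e>0$. For large $j$, Lemma \ref{L3}(a) and $J=T^NJ$ give
\[
J(x_j)\le\e+\inf_{z\in O}J(\s^{j+N}z)\le\e+\inf_O\ph\le\e+\ph_*(\theta).
\]
Thus $\ell_J(\omega)\le\ph_*(\theta)$. If $\theta\ne o$, the same lemma gives $J(\s^j\theta)\le\e+J(x_{j+N})$. Letting $j\to\infty$ and then $\e\downarrow0$ yields $\ph(\theta)\le\ell_J(\omega)$, an inequality that is trivial if $\theta=o$. Since $\ph_*\le\ph$, we conclude that
\begin{equation}\label{boundary}
\ell_J(\omega)=\ph(\theta(\omega))=\ph_*(\theta(\omega))\qquad\text{for every trajectory }\omega.
\end{equation}
Every point of $Z$ is a phase, so $\ph$ is lsc and belongs to $\Phi$. Lemma \ref{L1}, \eqref{boundary}, and \eqref{rep} now give $J=V_\ph$.
\end{proof}

For VI we need a version of Lemma \ref{L3}(a) for finite paths, with a uniform bound on the time one must wait before switching.

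\begin{lemma}\label{L4}
Let Assumption \ref{A2} hold, and fix $x\in X$, $M>0$, and $\e>0$. There are $\delta>0$ and integers $N,n$ with the following property. Consider a $k$-stage path that starts in $Z\cup\{x\}$, costs at most $M$, and has phase $\theta$. For each integer $s$ with $0\le s\le k-n$ there is $j$ with $s\le j\le s+n-N$ such that
\begin{align}
d_N(x_j,\s^{j+N}z)&\le\e\quad\text{whenever }\rho(\s^jz,\s^j\theta)\le\delta/2,\label{out}\\
d_N(\s^j\theta,x_{j+N})&\le\e\quad\text{unless }\theta=o.\label{in}
\end{align}
\end{lemma}

\begin{proof}
Take $\delta$ and $N$ from Assumption \ref{A2}. Choose an integer $r\ge\max\{N,1\}$ with $\lambda^{-r}\beta(M)\le\delta/4$, and $\eta\in(0,\delta]$ with $\beta(\eta)\le\delta/4$. Put $n=r\lceil M/\eta\rceil$.

The $n$ stages beginning at time $s$ split into $\lceil M/\eta\rceil$ blocks of length $r$, one of which costs at most $\eta$. Let $j$ be the start of that block. Then $x_j,\ldots,x_{j+N}$ is $(\e,\delta)$-joinable. Separating the first $r$ terms of the sum in \eqref{shadow}, we find
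\[
\rho(\s^j\theta,q(x_j))\le\beta(\eta)+\lambda^{-r}\beta(M)\le\delta/2.
\]
Both claims now follow from \eqref{join}.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{P2}]
(a) The function $\bar\ph$ vanishes at $o$, and it is lsc by Prop.\ \ref{P5}(a). Since $\s$ is a homeomorphism, a shift of the index shows that $\bar\ph\circ\s=\bar\ph$. Let $\omega\in\Omega_x$, $z_k\to\theta(\omega)$, and $\e>0$. By \eqref{vi} and \eqref{land},
\[
J_k(x)\le c(\omega)+\e+J_0(\s^kz_k)\qquad\text{for large }k.
\]
Take the upper limit, and then the infimum over $\{z_k\}$, $\e$, and $\omega$. By \eqref{rep}, this gives $\limsup_kJ_k\le V_{\bar\ph}$. In the two stated cases, monotonicity of $T$ supplies the matching lower bounds $J_k\ge V_{\bar\ph}$ and $J_k\ge T^k0$.

(b) Write $\psi_k=\psi\circ\s^k$, and note that $\psi_k(o)=0$. We begin with the assertion on subsequences. Suppose that $\psi_k$ epi-converges to $\chi$ along an infinite index set $\K$, and fix $x\in X$ and $\e>0$.

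\emph{Lower bound.} Let $M$ be finite with $M>\liminf_{k\in\K}J_k(x)$. For infinitely many $k\in\K$ there is a $k$-stage path from $x$ with
\[
\sum_{t<k}g_t+J_0(x_k)<M;
\]
we suppress the dependence of the path on $k$. By \eqref{shadow}, its phase $\theta_k$ lies within $\beta(M)$ of $q(x)$. After passing to a subsequence we may assume that $\theta_k\to z$.

Take $\delta,N,n$ from Lemma \ref{L4}. For large $k$ we have $k\ge n$ and $\rho(\s^jz,\s^j\theta_k)\le\delta/2$ for all $0\le j\le n$. Apply the lemma with $s=0$. From \eqref{out}, followed by cost-free stages, we obtain
\[
d_n(x,\s^nz)\le\sum_{t<j}g_t+\e.
\]
From \eqref{in}, and from \eqref{psi} with $m=k-j$ and $y=x_k$, we obtain
\[
\psi_k(\theta_k)\le\e+\sum_{j+N\le t<k}g_t+J_0(x_k).
\]
This also holds if $\theta_k=o$, since the left side is then zero. Adding, we have $d_n(x,\s^nz)+\psi_k(\theta_k)\le M+2\e$. Epi-convergence now gives
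\[
V_\chi(x)\le d_n(x,\s^nz)+\chi(z)\le M+2\e.
\]
Hence $V_\chi(x)\le\liminf_{k\in\K}J_k(x)$.

\emph{Upper bound.} Let $\omega\in\Omega_x$ have phase $\theta$ with $\chi(\theta)<\infty$. Choose $z_k\to\theta$ with $\psi_k(z_k)\to\chi(\theta)$ along $\K$. Put $M=\chi(\theta)+\e$, and take $N,n$ from Lemma \ref{L4}. We claim that
\begin{equation}\label{layer}
J_n(\s^{k-n}z_k)\le M+\e\qquad\text{for large }k\in\K.
\end{equation}
This is clear if $z_k=o$, so let $z_k\ne o$. Since the orbit is cost-free, $J_n(\s^{k-n}z_k)\le J_i(\s^{k-i}z_k)$ for $0\le i\le n$. It therefore suffices to bound the right side for one such $i$.

For large $k\in\K$, \eqref{psi} provides an $m$-stage path from $\s^{k-m}z_k$ to a state $y$ with $q(y)=\s^kz_k$, whose cost plus $J_0(y)$ is less than $M$. If $m\le n$, take $i=m$. Otherwise apply Lemma \ref{L4} to this path with $s=m-n$. Its phase is its initial state $\s^{k-m}z_k\ne o$. By \eqref{in}, its first $j+N$ stages can be replaced by $N$ stages that start at $\s^{k-m+j}z_k$, which gives
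\[
J_{m-j}(\s^{k-(m-j)}z_k)\le M+\e.
\]
As $m-j\le n$, this proves \eqref{layer}. Combining \eqref{layer} with \eqref{land}, we have for large $k\in\K$
\[
J_k(x)\le d_{k-n}(x,\s^{k-n}z_k)+J_n(\s^{k-n}z_k)\le c(\omega)+\chi(\theta)+3\e.
\]
By \eqref{rep}, $\limsup_{k\in\K}J_k(x)\le V_\chi(x)$. Thus $J_k\to V_\chi$ along $\K$.

\emph{The equivalence.} Suppose that the whole sequence $\{\psi_k\}$ epi-converges to $\ph$. Then $\ph$ is lsc and $\ph(o)=0$, while $\psi_{k+1}=\psi_k\circ\s$ gives $\ph\circ\s=\ph$. So $\ph\in\Phi$ and $J_k\to V_\ph$.

Conversely, suppose that $J_k\to J$, and let $\chi$ be the epi-limit of $\psi_k$ along some infinite set $\K$. For fixed $m\ge0$, the functions $\psi_{k-m}=\psi_k\circ\s^{-m}$, $k\in\K$, epi-converge to $\chi\circ\s^{-m}$. By what was just proved, $J=V_{\chi\circ\s^{-m}}$ for every $m$. Lemma \ref{L3}(c) then gives $\chi(z)=\lim_mJ(\s^mz)$. Thus all epi-convergent subsequences have the same limit, and $\{\psi_k\}$ epi-converges by Prop.\ \ref{P5}.
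\end{proof}

\begin{proof}[Proof of Prop.\ \ref{P3}]
(a) We first recall the monotonicity argument of \cite{B17}. Along any path generated by $\mu^{k+1}$,
\begin{equation}\label{improve}
g_t+J_{\mu^k}(x_{t+1})=(TJ_{\mu^k})(x_t)\le J_{\mu^k}(x_t).
\end{equation}
Iterating this relation gives $J_{\mu^{k+1}}\le TJ_{\mu^k}\le J_{\mu^k}$. So $J_{\mu^k}$ decreases to some $J_\infty\in\J$. The mapping $T$ commutes with pointwise infima, so $J_\infty$ is a solution. By Prop.\ \ref{P1}, $J_\infty=V_\ph$ for some $\ph\in\Phi$.

If $\omega$ is a trajectory generated by $\mu^k$, then $J_{\mu^k}(x_t)$ is the tail of a convergent series. By \eqref{boundary},
\[
\ph(\theta(\omega))=\lim_tJ_\infty(x_t)\le\lim_tJ_{\mu^k}(x_t)=0.
\]
The zero set of $\ph$ is closed, contains $o$, and is mapped onto itself by $\s$. It therefore contains $S$, so $\ph\le\iota_S$ and $J_\infty\le V_S$. On the other hand, \eqref{rep} gives
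\begin{equation}\label{below}
J_{\mu^k}\ge V_{S(\mu^k)}\ge V_S\qquad\text{for all }k.
\end{equation}
Hence $J_\infty=V_S$.

(b) Let $\omega$ be a trajectory generated by $\mu^{k+1}$. We show that $\theta(\omega)\in S(\mu^k)$. If $(TJ_{\mu^k})(x_t)=\infty$ for every $t$, then $\omega$ is also generated by $\mu^k$, and there is nothing to prove. Otherwise, \eqref{improve} shows that $J_{\mu^k}(x_t)$ is eventually finite and nonincreasing. Applying \eqref{boundary} to the solution $V_{S(\mu^k)}$ and using \eqref{below}, we get
\[
\iota_{S(\mu^k)}(\theta(\omega))=\lim_tV_{S(\mu^k)}(x_t)\le\lim_tJ_{\mu^k}(x_t)<\infty,
\]
as required.

It follows that $S(\mu^{k+1})\subset S(\mu^k)$ for all $k$, so part (a) gives $J_\infty=V_{S(\mu^0)}$. The same argument, started at $\mu^k$, gives $J_\infty=V_{S(\mu^k)}$. By the injectivity in Prop.\ \ref{P1}, $S(\mu^k)=S(\mu^0)$, and $J_\infty$ equals $J^*=V_Z$ exactly when $S(\mu^0)=Z$.
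\end{proof}

\begin{proof}[Proof of Prop.\ \ref{P4}]
(a) For each $t\ge0$, the function equal to $0$ at $o$ and to $t$ elsewhere belongs to $\Phi$. These functions give distinct solutions.

Next fix $z\ne o$. The points $\s^jz$, $j\in\mathbb Z$, are distinct. They tend to $o$ as $j\to-\infty$, and leave every ball as $j\to\infty$. So the set $D=\{o\}\cup\{\s^{pj}z\mid j\in\mathbb Z\}$ is closed, and $\chi=\iota_D$ is lsc with $\chi\circ\s^p=\chi$. By \eqref{rep}, $T^iV_\chi=V_{\chi\circ\s^i}$. This sequence has period $p$ and lies between $J^*$ and $J^+$. By Lemma \ref{L3}(c),
\[
\lim_{j\to\infty}(T^iV_\chi)(\s^{pj}z)=\chi(\s^iz).
\]
The right side is $0$ for $i=0$ and $\infty$ for $0<i<p$, so $p$ is the least period.

(b) By Prop.\ \ref{P5}(b), $\Phi$ has a countable subset $\Phi_0$ that is dense for epi-convergence. Let $\ph_1,\ph_2,\ldots$ list the members of $\Phi_0$, each infinitely often. The sets $D_j=\{z\mid1/j\le\rho(z,o)\le j\}$ are compact, and all points of $\s^kD_j$ are at distance at least $\lambda^k/j$ from $o$. We can therefore choose $k_1<k_2<\cdots$ so that the sets $\s^{k_j}D_j$ are pairwise disjoint.

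Define $\chi=\ph_j$ on $\s^{k_j}D_j$, and $\chi=0$ on the rest of $Z$. Let $J_0=\chi\circ q$. Then $J_0\in\J$, and \eqref{psi} gives $\psi=\chi$. Moreover, $\chi\circ\s^{k_j}=\ph_j$ on $D_j\cup\{o\}$.

Fix $\ph\in\Phi_0$, and consider the indices $j$ with $\ph_j=\ph$. Each $z\ne o$ has a neighborhood on which $\chi\circ\s^{k_j}$ eventually equals the lsc function $\ph$. At $o$ all these nonnegative functions vanish. Hence $\chi\circ\s^{k_j}$ epi-converges to $\ph$ along these indices. The limit points of a sequence in a metric space form a closed set, so by Prop.\ \ref{P5} every $\ph\in\Phi$ is the epi-limit of a subsequence of $\{\chi\circ\s^k\}$. The conclusion follows from Props.\ \ref{P1} and \ref{P2}(b).
\end{proof}

\section{Discussion, Special Cases, and Extensions}

\subsection{Conditions that Imply Assumptions \ref{A1} and \ref{A2}}

Joinability follows from two properties of a familiar kind. The first is detectability of the distance from a state to its projection, and the second is local controllability near $Z$. They play the roles of the two conditions in Prop.\ 5 of \cite{B17}.

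\begin{proposition}\label{P6}
Let $\rho$ be a metric on all of $X$. Suppose that Assumption \ref{A1}(a),(b) holds, that closed balls of $Z$ are compact, and that $\s$ is uniformly continuous. Suppose also the following.
\begin{itemize}
\item[(1)] There are $\kappa\ge1$ and $\tau\in(0,1)$ such that each $k$-stage path of finite cost $c$ satisfies
\[
\rho(x_k,q(x_k))\le\kappa\tau^k\rho(x_0,q(x_0))+\alpha(c).
\]
\item[(2)] There is an integer $\nu$ such that, for every $\e>0$, some $\eta>0$ has the property that $d_\nu(y,y')\le\e$ whenever $\rho(y,z)\le\eta$ and $\rho(y',\s^\nu z)\le\eta$ for some $z\in Z$.
\end{itemize}
Then Assumptions \ref{A1} and \ref{A2} hold.
\end{proposition}

\begin{proof}
Fix $x$, $M$, and $\e$, and take $\eta$ from (2) for $\e/2$. By (1), every state $y$ reached from $Z\cup\{x\}$ at cost at most $M$ satisfies $\rho(y,q(y))\le H$, where $H=\kappa\rho(x,q(x))+\alpha(M)$. Choose $r$ with $\kappa\tau^rH\le\eta/3$, and put $N=r+\nu$.

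Consider an $N$-stage path of cost at most $\delta$ from such a state, and a point $z\in Z$ with $\rho(z,q(x_0))\le\delta$. By Assumption \ref{A1}(b) and the uniform continuity of $\s$, we can fix $\delta\in(0,\e/2]$, independently of the path and of $z$, so that
\[
\alpha(\delta)\le\eta/3,\qquad\rho(q(x_t),\s^tz)\le\eta/3\quad\text{for }0\le t\le N.
\]
Condition (1) then gives $\rho(x_t,\s^tz)\le\eta$ for $t=r$ and $t=N$. By (2),
\[
d_N(x_0,\s^Nz)\le\delta+d_\nu(x_r,\s^Nz)\le\e,\qquad d_N(z,x_N)\le d_\nu(\s^rz,x_N)\le\e.
\]
This proves Assumption \ref{A2}. Assumption \ref{A1}(c) follows from it, because the tail costs of a trajectory tend to zero.
\end{proof}

In the next two examples, $\gamma_1$ and $\gamma_2$ are increasing homeomorphisms of $[0,\infty)$. The control sets are arbitrary subsets of $\R^m$ that contain a common ball centered at the origin, and $o$ is the origin of the state space.

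\begin{example}[Nonlinear System with Unstable Zero Dynamics]\label{E2}
Let $x=(y,z)\in\R^m\times\R^m$, and suppose that
\[
y_{k+1}=u_k,\qquad z_{k+1}=\s(z_k)+y_k,\qquad\gamma_1(|y|+|u|)\le g(x,u)\le\gamma_2(|y|+|u|).
\]
Here $\s$ is any Lipschitz bijection of $\R^m$ that fixes $0$ and expands distances by a factor of at least $\lambda>1$, such as $\s(z)=3z+\sin z$ for $m=1$. The cost penalizes the output $y$ but leaves the internal state $z$ free to diverge.

Take $Z=\{0\}\times\R^m$, $q(y,z)=(0,z)$, and the metric given by the norm $|y|+|z|$. Then Assumption \ref{A1}(a),(b) and condition (1) hold with $\alpha=\gamma_1^{-1}$. The controls
\[
u_0=\bar z-\s(\s(z_0)+y_0),\qquad u_1=\bar y
\]
steer $(y_0,z_0)$ to $(\bar y,\bar z)$. If these states are within $\eta$ of $(0,z)$ and $(0,\s^2z)$, respectively, then $y_0,u_0,y_1,u_1$ are all $O(\eta)$, uniformly in $z$. This gives condition (2) with $\nu=2$, so Props.\ \ref{P1}--\ref{P4} apply.
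\end{example}

\begin{example}[Constrained Linear System with General Cost]\label{E3}
Let $x_{k+1}=Ax_k+Bu_k$ with $(A,B)$ controllable, and let
\[
\gamma_1(|Cx|+|u|)\le g(x,u)\le\gamma_2(|Cx|+|u|).
\]
Assume that no unobservable eigenvalue of $(C,A)$ lies on the unit circle. Within the unobservable subspace, let $Z$ be the spectral subspace of $A$ for the eigenvalues of modulus greater than one. Put $\s=A|_Z$, and use a norm in which $\s^{-1}$ is a strict contraction. Then Assumption \ref{A1}(a) holds with the control $u=0$.

By pole placement, choose $L$ so that $A+LC$ is stable on the quotient by the unobservable subspace. On that subspace it agrees with $A$. Let $q$ be the spectral projection of $A+LC$ onto $Z$, so that $A+LC$ is stable on the kernel of $q$. We have
\[
x_{k+1}=(A+LC)x_k+(Bu_k-LCx_k),
\]
and the last term is bounded by a constant times $\gamma_1^{-1}(g_k)$. Applying $q$ gives Assumption \ref{A1}(b), and applying $I-q$ gives condition (1), with $\alpha$ a multiple of $\gamma_1^{-1}$.

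For condition (2), let $\nu$ be the dimension of the state. Controllability provides controls of size $O(\eta)$ that steer $y-z$ to $y'-A^\nu z$ in $\nu$ stages. Applied from $y$, they reach $y'$ and keep $Cx_t$ of size $O(\eta)$, since $CA^tz=0$.

Both assumptions therefore hold. If $(C,A)$ is detectable, then $Z=\{0\}$, and VI converges to $J^*$ from every $J_0\in\J$. Otherwise Prop.\ \ref{P4} applies. In either case the parameter set $\Phi$ depends only on $A|_Z$, and not on the particular cost or control constraints.
\end{example}

\subsection{Optimistic PI}

Write $(T_\mu J)(x)=g(x,\mu(x))+J(f(x,\mu(x)))$. The optimistic algorithm considered in \cite{B17} starts from $\tilde J_0=J_0\in\J$ with $TJ_0\le J_0$. It selects $\mu^k$ with $T_{\mu^k}\tilde J_k=T\tilde J_k$, and sets $\tilde J_{k+1}=T_{\mu^k}^{m_k}\tilde J_k$, where the $m_k$ are positive integers. A standard comparison with VI identifies its limit.

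\begin{proposition}[Convergence of Optimistic PI]\label{P7}
The sequence $\{\tilde J_k\}$ decreases to the solution $\lim_kT^kJ_0$. Under Assumptions \ref{A1} and \ref{A2}, this solution is $V_\ph$, where $\ph$ is the epi-limit of $\psi\circ\s^k$ and $\psi$ is given by \eqref{psi}.
\end{proposition}

\begin{proof}
If $T\tilde J_k\le\tilde J_k$, then $T_{\mu^k}^i\tilde J_k$ is nonincreasing in $i$. Since $TJ\le T_{\mu^k}J$ for every $J$, it follows that
\[
T\tilde J_{k+1}\le\tilde J_{k+1},\qquad T^{m_k}\tilde J_k\le\tilde J_{k+1}\le T\tilde J_k\le\tilde J_k.
\]
By induction, $T^{m_0+\cdots+m_{k-1}}J_0\le\tilde J_k\le T^kJ_0$. The sequence $T^kJ_0$ is nonincreasing, and its limit is a solution because $T$ commutes with infima. The last assertion follows from Prop.\ \ref{P2}(b).
\end{proof}

Exact PI can converge only to solutions whose function $\ph$ takes values in $\{0,\infty\}$, while optimistic PI has no such restriction. For instance, in Example \ref{E1} optimistic PI started at $\min\{3x^2,1\}$ stays there, but no run of exact PI has this limit.

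\section{Concluding Remarks}

The uniqueness and convergence theorem of \cite{B17} is the one-point case of a correspondence between Bellman's equation and the cost-free dynamics of the system. Solutions correspond to invariant lsc functions, VI acts asymptotically as composition with $\s$, and PI conserves a closed invariant set of phases.

The two algorithms thus depend on their starting points in different ways. Under Assumptions \ref{A1} and \ref{A2}, changing $J_0$ within $\J$ on a set whose projection to $Z$ is bounded affects neither the convergence of VI nor its limit. Under the conditions of Prop.\ \ref{P3}(b), PI attains the optimal cost only if the orbits of the phases of its initial policy are already dense in $Z$.

Our results do not cover every deterministic problem. Assumption \ref{A1}(a),(b) ensures that a late deviation of bounded cost barely changes the phase. This fails when a cost-free motion can be abandoned at any time for a fixed positive price, as in Example 1 of \cite{B17}, where that price bounds the admissible terminal values. Stochastic and minimax problems are also outside the present analysis, which relies on joining paths exactly.

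\begin{thebibliography}{99}

\bibitem{AGW06} Akian, M., Gaubert, S., and Walsh, C., 2006. ``How to Find Horizon-Independent Optimal Strategies Leading Off to Infinity: A Max-Plus Approach,'' Proc.\ 45th IEEE Conference on Decision and Control, pp.\ 5024--5029.

\bibitem{AGW09} Akian, M., Gaubert, S., and Walsh, C., 2009. ``The Max-Plus Martin Boundary,'' Documenta Math., Vol.\ 14, pp.\ 195--240.

\bibitem{Be93} Beer, G., 1993. Topologies on Closed and Closed Convex Sets, Kluwer, Dordrecht.

\bibitem{B17} Bertsekas, D.\ P., 2015. ``Value and Policy Iteration in Optimal Control and Adaptive Dynamic Programming,'' Report LIDS-P-3174, arXiv:1507.01026.

\bibitem{B18a} Bertsekas, D.\ P., 2018. ``Stable Optimal Control and Semicontractive Dynamic Programming,'' SIAM J.\ on Control and Optimization, Vol.\ 56; arXiv:1712.06659.

\bibitem{B18b} Bertsekas, D.\ P., 2018. ``Proper Policies in Infinite-State Stochastic Shortest Path Problems,'' IEEE Trans.\ Automatic Control, Vol.\ 63; arXiv:1711.10129.

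\bibitem{Bi29} Birkhoff, G.\ D., 1929. ``D\'emonstration d'un Th\'eor\`eme \'El\'ementaire sur les Fonctions Enti\`eres,'' C.\ R.\ Acad.\ Sci.\ Paris, Vol.\ 189, pp.\ 473--475.

\bibitem{C01} Contreras, G., 2001. ``Action Potential and Weak KAM Solutions,'' Calc.\ Var.\ Partial Differential Equations, Vol.\ 13, pp.\ 427--458.

\bibitem{DM93} Dal Maso, G., 1993. An Introduction to $\Gamma$-Convergence, Birkh\"auser, Boston.

\bibitem{FM00} Fathi, A., and Mather, J.\ N., 2000. ``Failure of Convergence of the Lax-Oleinik Semi-Group in the Time-Periodic Case,'' Bull.\ Soc.\ Math.\ France, Vol.\ 128, pp.\ 473--483.

\bibitem{G13} Gr\"une, L., 2013. ``Economic Receding Horizon Control Without Terminal Constraints,'' Automatica, Vol.\ 49, pp.\ 725--734.

\bibitem{KH95} Katok, A., and Hasselblatt, B., 1995. Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press.

\bibitem{K68} Kleinman, D.\ L., 1968. ``On an Iterative Technique for Riccati Equation Computations,'' IEEE Trans.\ Automatic Control, Vol.\ 13, pp.\ 114--115.

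\bibitem{PSY26} Peng, C., Stachurski, J., and Yang, J., 2026. ``Dynamic Programming without Contractivity,'' arXiv:2606.12777.

\bibitem{S66} Strauch, R., 1966. ``Negative Dynamic Programming,'' Ann.\ Math.\ Statist., Vol.\ 37, pp.\ 871--890.

\bibitem{VZ02} V\'azquez, J.\ L., and Zuazua, E., 2002. ``Complexity of Large Time Behaviour of Evolution Equations with Bounded Data,'' Chinese Ann.\ Math.\ Ser.\ B, Vol.\ 23, pp.\ 293--310.

\bibitem{W71} Willems, J.\ C., 1971. ``Least Squares Stationary Optimal Control and the Algebraic Riccati Equation,'' IEEE Trans.\ Automatic Control, Vol.\ 16, pp.\ 621--634.

\bibitem{YMA25} You, H., Molu, L., and Abraham, I., 2025. ``Is Bellman Equation Enough for Learning Control?'' arXiv:2503.02171.

\bibitem{Y15} Yu, H., 2015. ``On Convergence of Value Iteration for a Class of Total Cost Markov Decision Processes,'' SIAM J.\ on Control and Optimization, Vol.\ 53; arXiv:1411.1459.

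\bibitem{YB15} Yu, H., and Bertsekas, D.\ P., 2015. ``A Mixed Value and Policy Iteration Method for Stochastic Control with Universally Measurable Policies,'' Math.\ of Operations Research, Vol.\ 40; arXiv:1308.3814.

\end{thebibliography}

\end{document}
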